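# Sharp Large-Noise Limits of Velocity and Disturbance Estimation for Surface Vehicles with Band-Limited Position Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately any causal estimator can recover the body-fixed velocity and lumped disturbance of a planar surface vehicle from exact heading and noisy position. The disturbance rate is bounded by $L$. Apart from a fixed bounded residual, the noise has amplitude at most $N$ and frequencies between $a>0$ and $b\le\infty$. For every closed, shift-invariant class of manoeuvres with bounded yaw rate and yaw acceleration, the least worst-case steady-state errors, divided by $\ln^2N$ and $\ln N$ respectively, tend to $Ld^2/2$ and $Ld$ as $N\to\infty$. The constant $d\in[0,\infty]$ is given by an explicit spectral formula. When it is finite, observers with $O(\ln N)$ states come arbitrarily close to both limits. For a yaw-rate bound $\rho$ there is a threshold at $\rho=a$: the least velocity error is of order $\ln^2N$ below it, and linear in $N$ from there on. Linear observers of fixed order, including that of Bejarano, N-Yo and Orihuela, have a velocity error of at least a power of $N$ even on a straight run.

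**Index Terms.** Autonomous surface vehicles, band-limited noise, disturbance estimation, fundamental limitations, velocity estimation.

## I. Introduction

Autonomous surface vehicles (ASVs) often carry only a position sensor and a compass, so their velocities and the forces acting on them must be reconstructed. Liu *et al.* do so with an extended state observer in which all unknown effects form one disturbance of bounded rate [2]. Bejarano *et al.* add bounded position noise and obtain an input-to-state stable observer with a heading-dependent gain [1]. Their design uses a bound on the yaw rate. Their simulated noise occupies a known frequency band, but the design does not use this information, and the effect of frequency content is left as future work. This paper determines how much can be gained from knowing the noise band when the noise is large.

Two lines of work are closest to this question. The first assumes only an amplitude bound on the noise. On a straight run, the problem is then causal differentiation. Its limits are given by Landau–Kolmogorov inequalities [3], and Seeber and Haimovich have recently treated every differentiation order [4]. The velocity error is then proportional to $N^{2/3}$. Neither the noise spectrum nor a rotating frame enters these results.

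The second line uses the spectrum. Wave filters are standard in dynamic positioning [5], and Kennedy designs state estimators that suppress narrow-band interference [6]. Bode's relation gives the phase lag that a linear time-invariant filter pays for attenuation [7], [8]. Conversely, Kitano *et al.* [9] and Macke *et al.* [10] show that a causal system can advance a smooth pulse at the price of a large gain outside the pulse spectrum. These results do not give the minimax error over non-linear estimators. Nor do they cover an arbitrary time-varying heading, which mixes the frequencies of the signal.

Taking the model of [1] as the starting point, the following results are proved.

- **A lower bound for every causal estimator.** As $N\to\infty$, the noise costs at least as much as a measurement delay of $d\ln N$. The constant $d$ is determined by the noise band and the spectra of $e^{i\psi}$, where $\psi$ ranges over the admissible headings (Theorem III.2).
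- **A matching observer.** When $d$ is finite, the lower bound is approached with $O(\ln N)$ states (Theorem IV.3).
- **A yaw-rate threshold.** Logarithmic accuracy is possible exactly when the yaw-rate bound is below the lowest noise frequency. Sharp leading constants are found on both sides (Theorem V.1). In a turn at a rate inside the band, an arbitrarily small fixed weave restores logarithmic accuracy (Section V-B).
- **A lower bound on observer order.** An observer that is linear and time-invariant on a straight run needs order at least a constant times $\ln N$ to reach velocity error $O(\ln^2N)$. Every stabilising tuning of the observer in [1] has error at least a constant times $N^{1/4}$ (Theorem V.3).

The first lower bound combines the pulse-advance mechanism of [9], [10] with the usual indistinguishability argument of optimal recovery [11]. The observer is built from standard parts: spectral factorisation, a Laguerre expansion and least squares with forgetting. The contribution is to make the two bounds meet for every class of manoeuvres.

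Section II formulates the problem. Section III proves the lower bound, and Section IV constructs the observer. Section V evaluates the limit and compares it with observers of fixed order. Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

Write $\mathcal Fv(\xi)=\int v(t)e^{-i\xi t}dt$, $\check m=\mathcal F^{-1}m$ and $m(D)v=\check m*v$. The spectrum $\operatorname{sp}(v)$ of a bounded function is the support of the distribution $\mathcal Fv$. If $v\in L^1$, $n$ is bounded, and $\mathcal Fv$ vanishes near $\operatorname{sp}(n)$, then $v*n=0$.

The letters $c,C$ denote positive constants that may change between lines. Let $\|m\|_{(j)}$ be the $L^2$ Sobolev norm of order $j$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|v\|_*:=\int(1+t^2)|v(t)|\,dt\le C\|\mathcal Fv\|_{(3)}.\tag{1}$$

A family of Schwartz functions indexed by $k$ is *negligible* if each Schwartz seminorm is $O(k^{-M})$ for every $M$. Two classical facts are needed.

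**Fact 1 (gain and phase [7], [8]).** Let $\ell$ be real, and suppose $\ell_0=\ell-\ell(\infty)$ has finite Sobolev norms of all orders. Define the real function $\theta_\ell$ by $\ell_0+i\theta_\ell=\mathcal F(2\check\ell_0\mathbf 1_{t>0})$. Up to sign, it is the Hilbert transform of $\ell_0$. Hence $\|\theta_\ell\|_{(j)}=\|\ell_0\|_{(j)}$ and

$$\theta_\ell'(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\ell(\zeta)-\ell(\xi)}{(\zeta-\xi)^2}\,d\zeta.\tag{2}$$

By the exponential series, $e^{\pm(\ell+i\theta_\ell)}$ are transforms of finite measures on $[0,\infty)$, so they are causal multipliers. A stable, biproper, minimum-phase rational $H$ with $|H(i\xi)|=e^{-\ell(\xi)}$ and $H(\infty)>0$ equals $e^{-\ell-i\theta_\ell}$ on the imaginary axis.

**Fact 2 (non-stationary phase).** Let $m\in C_c^\infty$ and $\lambda\ge1$. Suppose a real smooth $\varphi$ satisfies $|\varphi'|\ge c\lambda$ and $|\varphi^{(j)}|\le C_j\lambda$ for $j\ge2$ on $\operatorname{supp}m$. Repeated integration by parts gives $\int me^{i\varphi}=O(\lambda^{-M})$ for every $M$. The bound is uniform over amplitudes with fixed support and uniformly bounded derivatives.

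### B. ASV Dynamics

Identify the horizontal plane with $\mathbb C$, and let $g=e^{i\psi}$, where $\psi$ is the heading. The positional model of [1] is

$$\dot\eta=g\nu,\qquad\dot\nu=\sigma+f,\qquad\dot\sigma=\omega,\qquad y=\eta+n+n_0.\tag{3}$$

Here $\eta$ is the position, $\nu$ is the surge–sway velocity, $\sigma$ is the lumped disturbance, and $f$ is the known acceleration due to the actuators. The noise has been split into two parts. The initial state is arbitrary, and the heading is measured exactly, as in [1].

**Assumption 1.** The disturbance rate satisfies $|\omega|\le L$, where $L>0$.

Fix any finite $\alpha\ge0$. Let $\mathcal G_\rho$ be the set of all $g=e^{i\psi}$ on $\mathbb R$ whose yaw rate $\dot\psi$ is bounded by $\rho$ and is $\alpha$-Lipschitz.

**Assumption 2.** The function $g$ belongs to a known *manoeuvre class* $\mathcal G$. This is a non-empty subset of some $\mathcal G_\rho$ that is invariant under time shifts and closed under locally uniform convergence.

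By the Arzelà–Ascoli theorem, every manoeuvre class is compact.

**Assumption 3.** The residual satisfies $|n_0|\le N_0$ for a fixed $N_0\ge0$. The function $n$ is continuous on $\mathbb R$, with $|n|\le N$ and

$$\operatorname{sp}(n)\subset\mathcal B:=\{\xi\in\mathbb R:a\le|\xi|\le b\},\qquad0<a<b\le\infty.$$

*Remark 1.* The class $\mathcal G_\rho$ expresses the yaw-rate assumption of [1]. A bound on yaw acceleration follows from the assumptions there whenever the control is bounded, because the yaw disturbance is then Lipschitz with bounded averages over unit intervals. All lower bounds below refer to the lumped model (3), in which no hydrodynamic structure of $\sigma$ is known.

Subtracting the known response to $f$, which takes two complex integrators, reduces (3) to $f=0$. This reduction is made from now on.

### C. Accuracy of an Estimator

An *estimator* is any deterministic rule that produces $\hat\nu(t)$ and $\hat\sigma(t)$ from $g$ and $y|_{[0,t]}$. In the lower bounds it may know all the constants and even the future of $g$. The estimators constructed here use only past headings. Define

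$$E_\nu=\sup\,\limsup_{t\to\infty}|\hat\nu-\nu|,\qquad E_\sigma=\sup\,\limsup_{t\to\infty}|\hat\sigma-\sigma|,$$

where the suprema run over all initial states and signals satisfying Assumptions 1–3. Let $E_\nu^*$ and $E_\sigma^*$ be the infima over estimators.

**Problem 1.** Find the behaviour of $E_\nu^*$ and $E_\sigma^*$ as $N\to\infty$, with $L,N_0,a,b,\mathcal G$ fixed.

The answer involves the function

$$\tau(\xi)=\frac1\pi\int_{\mathcal B}\frac{d\zeta}{(\zeta-\xi)^2}=\begin{cases}\dfrac2\pi\left(\dfrac a{a^2-\xi^2}-\dfrac b{b^2-\xi^2}\right),&\xi\notin\mathcal B,\\[2mm]+\infty,&\xi\in\mathcal B,\end{cases}\tag{4}$$

where the term in $b$ is omitted if $b=\infty$. This function is even, continuous into $(0,\infty]$, and increasing on $[0,a)$. If $b<\infty$, it tends to zero at infinity. Define

$$d(\mathcal G)=\sup_{g\in\mathcal G}\ \inf_{\xi\in\operatorname{sp}(g)}\tau(\xi)\in[0,\infty].\tag{5}$$

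Theorems III.2 and IV.3 together prove that

$$\boxed{\ \lim_{N\to\infty}\frac{E_\nu^*}{\ln^2N}=\frac L2\,d(\mathcal G)^2,\qquad\lim_{N\to\infty}\frac{E_\sigma^*}{\ln N}=L\,d(\mathcal G).\ }\tag{6}$$

## III. Lower Bound for All Estimators

### A. Hidden Pulses

The first lemma turns a motion that is hidden up to one instant into a steady-state error.

**Lemma III.1.** Fix $g\in\mathcal G$ and a non-increasing function $\beta$ tending to zero. Suppose that for every $t_0$ there are a solution $(\eta,\nu,\sigma,\omega)$ of the state equations on $\mathbb R$ and a function $n$ as in Assumption 3, such that

1. $\eta=n$ on $(-\infty,t_0]$;
2. $|\omega|\le L$, and $(|\nu|+|\sigma|+|\omega|+|n|)(t)\le\beta(|t-t_0|)$;
3. $|\nu(t_0)|\ge V$.

Then $E_\nu^*\ge V$. If condition 3 holds for $\sigma$, then $E_\sigma^*\ge V$.

*Proof.* Fix an estimator and $\varepsilon>0$. Choose $0<t_1<t_2<\cdots\to\infty$ so sparse that

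$$\sum_j\beta(\Delta_j/2)\le\varepsilon\min\{L,N\},$$

where $\Delta_j$ is the distance from $t_j$ to the nearest other point. Let $(\eta_j,\nu_j,\sigma_j,\omega_j,n_j)$ be the pulse for $t_j$, divided by $1+\varepsilon$.

For signs $s_j=\pm1$, take the motion $\sum s_j(\eta_j,\nu_j,\sigma_j,\omega_j)$, the noise $-\sum s_jn_j$, and $n_0=0$. At any time $t$, every index except a nearest one satisfies $|t-t_j|\ge\Delta_j/2$. The series therefore converge locally uniformly, and the disturbance rate and noise are bounded by $L$ and $N$. Bounded convergence preserves the spectral constraint.

On $[0,t_j]$, the measurement $y=\sum_l s_l(\eta_l-n_l)$ depends only on $s_1,\dots,s_{j-1}$. The same is true of $\hat\nu(t_j)$. Choose $s_j$ inductively so that

$$\Big|\hat\nu(t_j)-\sum_{l\le j}s_l\nu_l(t_j)\Big|\ge\frac V{1+\varepsilon}.$$

The later pulses contribute at most $\sum_{l>j}\beta(\Delta_l)$ at $t_j$, and this tends to zero. Thus $E_\nu\ge V/(1+\varepsilon)$. The argument for $\sigma$ is identical. ∎

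### B. The Cost of Band-Limited Noise

**Theorem III.2.** Under Assumptions 1–3, including the case $N_0=0$,

$$\liminf_{N\to\infty}\frac{E_\nu^*}{\ln^2N}\ge\frac L2d(\mathcal G)^2,\qquad\liminf_{N\to\infty}\frac{E_\sigma^*}{\ln N}\ge L\,d(\mathcal G).$$

*Proof.* Assume $d(\mathcal G)>0$, and fix $0<d<d(\mathcal G)$. Choose $g\in\mathcal G$ with $\tau>d$ on $\operatorname{sp}(g)$.

*Step 1: a partition of the frequencies.* The set $K=\operatorname{sp}(g)\setminus\operatorname{int}\mathcal B$ is compact. Indeed, it lies in $[-a,a]$ if $b=\infty$, and $\operatorname{sp}(g)$ is bounded if $b<\infty$.

Let non-negative functions $\chi_j\in C_c^\infty(\operatorname{int}\mathcal B)$ increase to the indicator of $\operatorname{int}\mathcal B$. By (2), the continuous functions $\theta_{\chi_j}'$ increase to $\tau$ on $K$. By compactness, there is one cutoff $\chi=\chi_j$ whose phase $\theta=\theta_\chi$ satisfies $\theta'>d$ on $K$.

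There is a smooth partition $1=m_0+m_1+m_2$, with each term constant outside a compact set, such that

- $\operatorname{supp}m_0$ is at positive distance from $\operatorname{sp}(g)$;
- $m_1$ has compact support in $\{\theta'>d\}$;
- $\operatorname{supp}m_2\subset\mathcal B$.

For $b<\infty$, choose compactly supported $m_1,m_2$ with sum one near $\operatorname{sp}(g)$. For $b=\infty$, choose compactly supported $m_0,m_1$ with sum one near $[-a,a]$. In either case the third term is the remainder.

*Step 2: the motion to be hidden.* Given a small $\varepsilon>0$, choose a real $w\in C_c^\infty((0,\infty))$ with

$$\|w''\|_\infty<1,\qquad w(1)>\tfrac12-\varepsilon,\qquad w'(1)>1-\varepsilon.$$

Such a function follows $t^2/2$ closely on $[0,1]$ and then returns slowly to zero. For large $k$, put

$$T=dk,\qquad\nu_0(t)=LT^2w(t/T),\qquad h=g\nu_0.$$

Write $[v]=\sum_{j=0}^2\|(1+t^2)v^{(j)}\|_\infty$. Multiplication by $g$ or $\bar g$ is bounded in this norm, and so is each $m_j(D)$.

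Let $\phi\in C_c^\infty$ equal one near zero, with support so small that $m_0(D)(g\,\phi(D)\nu_0)=0$. The function $\nu_0-\phi(D)\nu_0$ is negligible, since its transform is $(1-\phi(\xi))LT^3\mathcal Fw(T\xi)$. Consequently,

$$h_0:=m_0(D)h\quad\text{satisfies}\quad[h_0]\to0.\tag{7}$$

*Step 3: a delayed copy.* Let $p=(m_1e^{-ik\theta})(D)h$. Each Schwartz seminorm of $p$ grows at most polynomially in $k$. The kernel of this multiplier is

$$\frac1{2\pi}\int m_1(\xi)e^{i(\xi t-k\theta(\xi))}d\xi.$$

For $t\le T+1$ and large $k$, one has $k\theta'-t\ge c(k+|t|)$ on $\operatorname{supp}m_1$. By Fact 2, the kernel and all its derivatives are $O((k+|t|)^{-M})$ on that half-line. Since $h$ is supported in $[0,CT]$ and bounded by $CT^2$, the same estimate holds there for $p$.

Use a fixed smooth step, translated to $[T,T+1]$, to split $p=p_-+p_+$. Then $p_-$ is negligible and $p_+$ vanishes on $(-\infty,T]$. The function $h_1=e^{ik\theta(D)}p_-$ is also negligible, because each derivative of $e^{ik\theta}$ is bounded by a power of $k$.

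*Step 4: the noise.* Define $\eta$ and $n$ by integrating from $-\infty$:

$$\dot\eta=h-h_0-h_1=m_2(D)h+e^{ik\theta(D)}p_+,$$

$$\dot n=m_2(D)h+\big((1-e^{k\chi})e^{ik\theta}\big)(D)p_+.\tag{8}$$

Their difference is $\dot\eta-\dot n=e^{k(\chi+i\theta)(D)}p_+$. This multiplier is causal by Fact 1, so $\eta=n$ on $(-\infty,T]$.

By (8), $\dot n$ has spectrum in $\mathcal B$, and in particular has integral zero. Since $0\le\chi\le1$, it also satisfies $(1+t^2)|\dot n|\le Ck^Ce^k$. Hence

$$|n(t)|\le\frac{Ck^Ce^k}{1+|t|}.$$

Thus $n\in L^2$, and its spectrum also lies in $\mathcal B$. With $k=(1-\varepsilon)\ln N$, one has $|n|\le N$ for large $N$.

The corresponding velocity is $\nu=\bar g\dot\eta=\nu_0-\bar g(h_0+h_1)$, so $[\nu-\nu_0]\to0$. Therefore $|\omega|=|\ddot\nu|\le L$ for large $N$, and

$$\nu(T)=LT^2w(1)+o(1),\qquad\sigma(T)=LTw'(1)+o(1).$$

All these estimates are uniform over time shifts of $g$. The construction can therefore be translated from $T$ to any $t_0$, with the common envelope $\beta(s)=C_N/(1+s)$. Apply Lemma III.1, and then let $\varepsilon\downarrow0$ and $d\uparrow d(\mathcal G)$. ∎

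## IV. Observer Design and Analysis

Throughout this section, $d(\mathcal G)<d<\infty$ and $O=\{\xi:\tau(\xi)<d\}$. The set $O$ is open, is disjoint from $\mathcal B$, and meets the spectrum of every $g\in\mathcal G$. The observer keeps only frequencies in $O$, recovers a delayed state from them, and extrapolates to the present.

### A. Excitation after Filtering

Filtering may remove most of the signal $g\nu$. The next lemma shows that enough always remains.

**Lemma IV.1.** There are $m\in C_c^\infty(O)$ and $c_0>0$ such that, for all $g\in\mathcal G$ and $x\in\mathbb C^2$,

$$\int_0^\infty e^{-h}\left|\int\check m(s)\,g(-h-s)\big(x_1-(h+s)x_2\big)\,ds\right|^2dh\ge c_0|x|^2.\tag{9}$$

*Proof.* Each $g$ admits $m_g\in C_c^\infty(O)$ with $m_g(D)g\not\equiv0$. By dominated convergence, the same multiplier works on a neighbourhood of $g$. Finitely many such neighbourhoods cover $\mathcal G$. Choose $m\in C_c^\infty(O)$ equal to one on the supports of the corresponding multipliers. Then $m(D)g\not\equiv0$ for every $g\in\mathcal G$.

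The left side of (9) is continuous on the compact set $\mathcal G\times\{|x|=1\}$. Suppose it vanishes at $(g,x)$, and put $P(t)=x_1+tx_2$. Then $\check m*(gP)$ vanishes on $(-\infty,0]$.

Choose $t_j\to-\infty$ such that $g(\cdot+t_j)\to g_\infty\in\mathcal G$. The ratios $P(t+t_j)/P(t_j)$ tend to one and are eventually bounded by $1+|t|$. Dominated convergence gives, for every $t$,

$$(\check m*g_\infty)(t)=\lim_j\frac{(\check m*(gP))(t+t_j)}{P(t_j)}=0.$$

This contradicts the choice of $m$. ∎

### B. Filter Design

**Lemma IV.2.** Fix $m\in C_c^\infty(O)$. For each large integer $k$ there is a stable rational filter $G$, with complex coefficients, degree $O(k)$ and relative degree at least two, with the following properties. If $\gamma$ is its impulse response, $T=dk$ and $\mu=\gamma(\cdot+T)$, then

$$\|\mu-\check m\|_*+\|\mu'-(\check m)'\|_*\to0\quad\text{as }k\to\infty,\tag{10}$$

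$$\|\dot\gamma*n\|_\infty\le e^{-k}\|n\|_\infty\quad\text{whenever }\operatorname{sp}(n)\subset\mathcal B.\tag{11}$$

*Proof.* Let $\mathcal B_\delta$ be the closed $\delta$-neighbourhood of $\mathcal B$. Choose $\varepsilon,\delta>0$ and $d'<d$ so that $\mathcal B_{2\delta}$ misses $\operatorname{supp}m$ and

$$\frac{1+3\varepsilon}\pi\int_{\mathcal B_{2\delta}}\frac{d\zeta}{(\zeta-\xi)^2}\le d'\qquad(\xi\in\operatorname{supp}m).\tag{12}$$

*Step 1: attenuation.* By the Weierstrass theorem, there is a function $R(\xi)$, a real polynomial in $1/(1+\xi^2)$, with

$$|R|\le e^{1+3\varepsilon}\text{ on }\mathbb R,\qquad R\ge e^{1+\varepsilon}\text{ on }\mathcal B_\delta,\qquad|R|\le\tfrac12\text{ off }\mathcal B_{2\delta}.$$

Let $H$ be the stable minimum-phase spectral factor of $1/(1+R^{2k})$, with $H(\infty)>0$. It is biproper and has degree $O(k)$. By Fact 1,

$$H(i\xi)=e^{-\ell-i\theta},\qquad\ell=\tfrac12\ln(1+R^{2k}),\qquad\theta=\theta_\ell.$$

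For $j\ge1$, the $j$th derivative of $x\mapsto\ln(1+x^{2k})$ is $O(k^j)$ uniformly on $\mathbb R$. Also, $R-R(\infty)$ and its derivatives are $O(\xi^{-2})$. Hence every Sobolev norm of $\ell-\ell(\infty)$ and of $\theta$ grows at most polynomially in $k$. It follows that

$$\Big|\frac{d^j}{d\xi^j}H(i\xi)\Big|\le Ck^C|H(i\xi)|\qquad(j\le3).\tag{13}$$

*Step 2: group delay.* Choose $\phi\in C_c^\infty(\mathbb R\setminus\mathcal B_{2\delta})$ with $0\le\phi\le1$ and $\phi=1$ near $\operatorname{supp}m$. The function $\phi\ell$ tends to zero in every Sobolev norm, and so does its phase. The remainder $(1-\phi)\ell$ vanishes near $\operatorname{supp}m$. It lies between $0$ and $(1+3\varepsilon)k+1$, and is uniformly $o(1)$ off $\mathcal B_{2\delta}$. Formula (2), its derivatives and (12) give, on $\operatorname{supp}m$,

$$-o(1)\le\theta'\le d'k+O(1),\qquad\theta^{(j)}=O(k)\quad(j\ge2).\tag{14}$$

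*Step 3: equalisation.* Put $Q(\xi)=m(\xi)e^{-i\xi T}/H(i\xi)$ and $z=(1-i\xi)/(1+i\xi)$. Expand the smooth function $(1+i\xi)^2Q$ on the unit circle as $\sum_{j\in\mathbb Z}q_jz^j$. Its coefficients are

$$q_j=\frac1\pi\int\frac{(1+i\xi)^2me^{\ell}}{1+\xi^2}\,e^{i(\theta-\xi T+2j\arctan\xi)}\,d\xi.$$

The amplitude has derivatives bounded uniformly in $k$. The phase derivative is $\theta'-T+2j/(1+\xi^2)$. By (14), its modulus is at least $c(k+|j|)$ when $j<0$ or $j>Jk$, for a sufficiently large fixed $J$. Fact 2 gives $q_j=O((k+|j|)^{-M})$ for these indices. Define

$$Q_+(s)=\frac1{(1+s)^2}\sum_{0\le j\le Jk}q_j\Big(\frac{1-s}{1+s}\Big)^j,\qquad G=HQ_+.$$

Summing the omitted terms gives, for every $M$,

$$\big\|(1+i\xi)\big(Q_+(i\xi)-Q(\xi)\big)\big\|_{(3)}=O(k^{-M}).\tag{15}$$

Since $\mathcal F\mu-m=e^{i\xi T}H(Q_+-Q)$ and $|H|\le1$, (10) follows from (1), (13) and (15).

Finally, take a smooth cutoff $\chi$ with bounded derivatives, supported in $\mathcal B_\delta$ and equal to one near $\mathcal B$. On its support, $Q=0$ and $|H|\le e^{-(1+\varepsilon)k}$. Thus

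$$\|\chi(\xi)\,i\xi\,G(i\xi)\|_{(3)}\le Ck^Ce^{-(1+\varepsilon)k}.$$

This multiplier has the same effect on $n$ as convolution with $\dot\gamma$. Inequality (1) now gives (11) for large $k$. ∎

### C. The Complete Observer

Take $m$ from Lemma IV.1 and $G$ from Lemma IV.2, with $k=\lceil\ln N\rceil$. The measured position and heading are filtered to obtain

$$Y=\dot\gamma*y,\qquad\Phi=\big[\ \gamma*g\quad\gamma_1*g\ \big],\qquad\gamma_1(s)=(T-s)\gamma(s).\tag{16}$$

The three transfer functions are $sG$, $G$ and $TG+G'$. All are stable and strictly proper, with degree $O(k)$, and they are started from rest at time zero. With $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, the rest of the observer is

$$\begin{aligned}\dot S&=-S-A^TS-SA+\Phi^*\Phi,&S(0)&=I,\\\dot q&=-q-A^Tq+\Phi^*Y,&q(0)&=0,\end{aligned}\qquad\begin{bmatrix}\hat\nu\\\hat\sigma\end{bmatrix}=e^{AT}S^{-1}q.\tag{17}$$

The matrix $S$ remains positive definite.

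**Theorem IV.3.** Under Assumptions 1–3, for each finite $d>d(\mathcal G)$ and all large $N$, the observer (16)–(17) has $O(\ln N)$ states and satisfies

$$E_\nu\le\tfrac12Ld^2\ln^2N+O(\ln N),\qquad E_\sigma\le Ld\ln N+O(1).$$

The implied constants may depend on $d,\mathcal G,a,b,L,N_0$.

*Proof.* Extend the motion to negative times with $\omega=0$ and $n_0=0$. First let all filters in (16)–(17) run from $-\infty$. This is well defined because the signals grow at most polynomially. Fix $t$ and write $\Phi_h=\Phi(t-h)e^{-Ah}$. Then

$$S(t)=\int_0^\infty e^{-h}\Phi_h^*\Phi_h\,dh,\qquad q(t)=\int_0^\infty e^{-h}\Phi_h^*Y(t-h)\,dh.$$

With $t'=t-T$, a change of variable gives

$$\Phi_hx=\int\mu(s)\,g(t'-h-s)\big(x_1-(h+s)x_2\big)\,ds.$$

Replacing $\mu$ by $\check m$ changes this by at most $C(1+h)\|\mu-\check m\|_*|x|$. Shift invariance, (9) and (10) therefore yield, for large $N$,

$$S(t)\ge\tfrac12c_0I,\qquad|\Phi_h|\le C(1+h).\tag{18}$$

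Now take $x=(\nu(t'),\sigma(t'))^T$. Since $\dot\gamma*\eta=\gamma*(g\nu)$, Taylor's formula and (10)–(11) give

$$|Y(t-h)-\Phi_hx|\le\frac L2\int|\mu(s)|(h+s)^2ds+e^{-k}N+\|\mu'\|_1N_0\le C(1+h)^2.$$

Together with (18), this implies $|S^{-1}q-x|\le C$, uniformly in $N$, $t$ and the admissible signals. Extrapolating over the time $T$ gives

$$|\hat\nu(t)-\nu(t)|\le\tfrac12LT^2+C(1+T),\qquad|\hat\sigma(t)-\sigma(t)|\le LT+C.$$

For each fixed $N$ and each trajectory, starting at time zero changes $Y,\Phi,S,q$ by exponentially decaying terms. By (18) and the polynomial growth of $q$, the resulting change in the estimates tends to zero. Since $T=d\lceil\ln N\rceil$, the theorem follows. ∎

This completes the proof of (6).

*Remark 2.* The residual bound $N_0$ does not appear in (6). The result therefore does not require the total noise to be exactly band-limited.

## V. Consequences and Comparison

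### A. The Yaw-Rate Threshold

**Theorem V.1.** Let $\mathcal G=\mathcal G_\rho$ and $\bar r=\min\{\rho,b\}$. As $N\to\infty$, the least errors are those in Table I, up to factors $1+o(1)$. If $\rho\ge a$, the inequality $E_\nu^*\ge\bar rN$ also holds for every $N$.

**Table I. Least worst-case steady-state errors**

| Yaw-rate bound | $E_\nu^*$ | $E_\sigma^*$ |
|---|---|---|
| $\rho<a$ | $\frac12L\,\tau(\rho)^2\ln^2N$ | $L\,\tau(\rho)\ln N$ |
| $\rho=a$ | $aN$ | between $\sqrt{aLN}$ and $2\sqrt{aLN}$ |
| $\rho>a$ | $\bar rN$ | $2\sqrt{\bar rLN}$ |

*Proof. Below the threshold.* Every $g\in\mathcal G_\rho$ has a spectral point in $[-\rho,\rho]$. Otherwise its spectrum misses $[-\rho-3\delta,\rho+3\delta]$ for some $\delta>0$. For a non-zero Schwartz function $\phi$ with spectrum in $[-\delta,\delta]$, Plancherel's theorem and $|g|=1$ would then give the contradiction

$$(\rho+2\delta)\|\phi\|_2\le\|(g\phi)'\|_2\le(\rho+\delta)\|\phi\|_2.$$

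Thus $d(\mathcal G_\rho)\le\tau(\rho)$ for $\rho<a$. The steady turn $g=e^{i\rho t}$ gives equality, and (6) gives the first row.

*Upper bounds for $\rho\ge a$.* Put $W=N^{1/4}$. Take a smooth probability density $\kappa$ supported in $[0,W]$, with $\|\kappa'\|_1\le C/W$, and set

$$Y=\kappa'*(\bar gy)-\kappa*(\dot{\bar g}y).$$

The contribution of $\eta$ is $\kappa*\nu$, and that of $n_0$ is $O(1)$. The contribution of $n$ is at most $(\rho+C/W)N$. If $b<\infty$, it also equals $\kappa*(\bar g\dot n)$, which is at most $bN$ by Bernstein's inequality [12]. Hence $|Y-\kappa*\nu|\le(1+o(1))\bar rN$.

With $h=2\sqrt{\bar rN/L}$, define

$$\hat\sigma(t)=\frac{Y(t)-Y(t-h)}h,\qquad\hat\nu=Y+\hat\sigma\int s\,\kappa(s)\,ds.$$

Taylor's formula gives

$$E_\sigma\le(2+o(1))\frac{\bar rN}h+\frac{Lh}2+LW=(2+o(1))\sqrt{\bar rLN},$$

$$E_\nu\le(1+o(1))\bar rN+WE_\sigma+\tfrac12LW^2=(1+o(1))\bar rN.$$

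*Velocity lower bound.* Take $g=e^{i\bar rt}$, $\eta=\pm Ne^{i\bar rt}$ and $n=-\eta$. Both motions have $y=0$ and $\omega=0$, while $\nu=\pm i\bar rN$. Thus $E_\nu^*\ge\bar rN$.

*Disturbance lower bound for $\rho=a$.* Take $g=e^{iat}$ and $\eta=-n=\pm Ne^{i(a+\delta)t}$, where $\delta>0$ solves $\delta^2(a+\delta)N=L$. These signals are admissible for large $N$ and give $y=0$. Their disturbances are opposite, with modulus $L/\delta\sim\sqrt{aLN}$.

*Disturbance lower bound for $\rho>a$.* Fix $r\in(a,\bar r)$ and $g=e^{irt}$. For each $\varepsilon>0$, there are real $w_1,w_2\in C_c^\infty(\mathbb R)$, equal on $(-\infty,0]$, with

$$\|w_1''\|_\infty<1,\qquad\|w_2\|_\infty<1,\qquad w_1'(0)>2-\varepsilon.$$

To obtain them, start with Landau's parabola $-1+(t+2)^2/2$ for $t\ge-2$, and join it slowly to zero on the left. Mollify it and shrink it slightly. To the right of zero, return slowly to zero for $w_1$, and cut off quickly for $w_2$.

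Put $h=\sqrt{rN/L}$ and $p_j=Ne^{irt}w_j(t/h)$. Choose $m\in C_c^\infty(\operatorname{int}\mathcal B)$ equal to one near $r$, and set

$$n=m(D)p_2,\qquad\eta=p_1+n-p_2.$$

As in Step 2 of Theorem III.2, $n-p_2$ tends to zero in every Schwartz seminorm. Thus $|n|\le N$ for large $N$, and $\eta=n$ on $(-\infty,0]$. Differentiating $\nu=e^{-irt}\dot\eta$ gives

$$\omega=iLw_1''(t/h)+o(1)\ \text{ uniformly},\qquad\sigma(0)=i\sqrt{rLN}\,w_1'(0)+O(1).$$

Translates of this pulse, multiplied by constants of modulus one, satisfy Lemma III.1. Let $\varepsilon\downarrow0$ and $r\uparrow\bar r$. ∎

*Remark 3.* The simulations in [1] use noise within $\pm0.2$ m at 0.1–0.5 Hz, and a yaw-rate bound of $0.8727$ rad/s. Since $a\approx0.628$ rad/s, these specifications lie above the threshold. No estimator can guarantee a velocity error below $0.174$ m/s under them. This worst-case bound is compatible with the smaller standard deviations reported there for particular runs.

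### B. Influence of the Manoeuvre

A *steady turn* is a function $e^{i(\psi_0+rt)}$. The case $r=0$ is a straight run.

**Corollary V.2.** Let $\mathcal G$ be a manoeuvre class.

1. If $b=\infty$, then $d(\mathcal G)\ge2/(\pi a)$, with equality for a straight run.
2. If $b<\infty$, then $d(\mathcal G)$ is the supremum of $\tau(r)$ over the steady turns in $\mathcal G$. If there are none, then $d(\mathcal G)=0$, so $E_\nu^*=o(\ln^2N)$ and $E_\sigma^*=o(\ln N)$.

*Proof.* For $b=\infty$, the minimum of (4) is $\tau(0)=2/(\pi a)$.

For $b<\infty$, a function with unbounded spectrum contributes zero to (5). If $\operatorname{sp}(g)$ is bounded, then $g$ extends to an entire function of exponential type. The identity $g(z)\overline{g(\bar z)}=1$ shows that it has no zeros. By Hadamard's factorisation theorem [12], it is a steady turn. ∎

*Example.* Consider the class of weaving turns

$$\psi=\psi_0+rt+\epsilon\sin(\Omega t+\varphi),$$

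with $r$, $\Omega>0$ and $0<\epsilon<2$ fixed, and $\psi_0,\varphi$ arbitrary. The component of $g$ at frequency $r+j\Omega$ has modulus $|J_j(\epsilon)|$. These Bessel coefficients are all non-zero, as their alternating power series show. Hence

$$d(\mathcal G)=\inf_{j\in\mathbb Z}\tau(r+j\Omega).$$

For $r\in\mathcal B$, the steady turn has $E_\nu^*\ge|r|N$. Any such weave with $\Omega=|r|$ gives $E_\nu^*=O(\ln^2N)$, however small $\epsilon$ is. If $b<\infty$, weaving even beats a straight run by an unbounded factor. These limits are for fixed $\epsilon$ and are not uniform as $\epsilon\to0$.

### C. Comparison with Observers of Fixed Order

Call an estimator *linear of order $p$ on a straight run* if it has the following property. For $g\equiv1$ and bounded real $y$, the surge estimate $\operatorname{Re}\hat\nu$ is, up to a vanishing transient, the response to $y$ of a stable, proper, real rational filter $F$ of degree at most $p$.

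The positional observer of [1] has this property with $p=6$ for every stabilising gain. The observer (16)–(17) has it with $p=O(\ln N)$, because $\Phi$ and $S$ converge when $g\equiv1$.

**Theorem V.3.** Suppose $\mathcal G$ contains $g\equiv1$. There is $c>0$, depending only on $b/a$, such that every estimator that is linear of order $p$ on a straight run, with $p+2\le c\ln(a^3N/L)$, satisfies

$$E_\nu\ge c\,\frac L{a^2}(p+2)^2\Big(\frac{a^3N}L\Big)^{2/(p+2)}.\tag{19}$$

*Proof.* Assume $E_\nu<\infty$. Put

$$P=p+2,\qquad E=\max\{E_\nu,LP^2/a^2\},\qquad\kappa=\sqrt{L/E},\qquad\lambda=P\kappa\le a.$$

Test the estimator first with the noiseless motion $\eta=L\xi^{-3}\sin\xi t$, and then with $\eta=0$ and $n=N\cos\xi t$. This gives

$$|F(i\xi)-i\xi|\le|\xi|^3/\kappa^2\quad(\xi\in\mathbb R),\qquad|F(i\xi)|\le E/N\quad(\xi\in\mathcal B).$$

By the maximum principle, $|F(s)-s|\le|s|^3/\kappa^2$ throughout the right half-plane. Consider the stable rational function

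$$Z(s)=\frac{F(s)}{s(1+s/\kappa)^2}.$$

It has at most $P$ zeros and $P$ poles, and satisfies

$$|Z(i\xi)|\le1\text{ on }\mathbb R,\qquad|Z(\kappa/2)|\ge\tfrac13,\qquad|Z(i\xi)|\le\frac L{a^3N}\text{ on }\mathcal B.$$

The Poisson kernel at $\kappa/2$ is at least $\kappa/(4\pi\lambda^2)$ on $I_1=[0,\lambda]$. Since $\ln|Z|$ is subharmonic and non-positive, the mean of $\ln|Z(i\xi)|$ over $I_1$ is at least $-4\pi P\ln3$.

Let $I_2=[a,\min\{b,2a\}]$. Uniformly in $z\in\mathbb C$, the means of $\ln|\xi-z|$ over $I_1$ and $I_2$ are, respectively,

$$\ln(|z|+\lambda)+O(1)\qquad\text{and}\qquad\ln(|z|+a)+O(1),$$

with constants depending only on $b/a$. This follows from scaling, continuity in $z$, and the behaviour as $z\to\infty$. The second mean minus the first therefore lies in $[-C,\ln(a/\lambda)+C]$. Summing over the zeros and poles of $Z$ gives

$$\ln\frac{a^3N}L\le P\ln\frac{C_1a}\lambda,$$

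where $C_1>1$ depends only on $b/a$. Equivalently,

$$E=\frac{LP^2}{\lambda^2}\ge\frac{LP^2}{C_1^2a^2}\Big(\frac{a^3N}L\Big)^{2/P}.$$

If $c<1/\ln C_1$, the right side exceeds $LP^2/a^2$, so $E=E_\nu$. Taking also $c\le C_1^{-2}$ proves (19). ∎

*Remark 4.* With $p=6$, (19) gives $E_\nu\ge c'N^{1/4}$ for large $N$, even if the gain of [1] is retuned for each $N$. The exponent $1/4$ is not claimed to be sharp. For $\rho<a$, Theorem IV.3 replaces this power by $\ln^2N$, and Theorem III.2 shows that no further improvement of the leading term is possible.

*Remark 5.* Put $\Lambda=\ln(a^3N/L)$ and $x=\Lambda/(p+2)$. The right side of (19) is a constant times $\Lambda^2(e^x/x)^2$. An error $O(\ln^2N)$ therefore forces $x$ to remain bounded. Thus, when $\mathcal G$ contains the straight run, the number of states in Theorem IV.3 has optimal order among these linear observers.

## VI. Conclusions and Future Work

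For the lumped vehicle model with exact heading, large position noise in a known band has the same leading-order effect as a measurement delay of $d(\mathcal G)\ln N$, whenever $0<d(\mathcal G)<\infty$. No causal estimator can do better, and observers of logarithmic order approach the limit. When the yaw-rate bound reaches the noise band, the least velocity error becomes linear in the noise amplitude.

The constants in the observer's lower-order terms come from compactness arguments and have not been evaluated, so no numerical advantage is claimed at moderate noise levels. Explicit constants, the exact growth when $d(\mathcal G)=0$, and the factor-two gap for the disturbance at $\rho=a$ remain open.
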